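# A bounded number of nearest neighbors suffices for spectral clustering of distributions and curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering is usually run on a $k$-nearest-neighbor graph with a small fixed $k$. Exact recovery theory asks for $k$ of order at least $\log n$, because in fixed dimension a cluster of $n$ points falls apart below that order. We prove that this obstruction disappears for infinite-dimensional data. For a class of Gaussian measures on Banach spaces, there is a constant $k$ for which the graph of $n$ independent samples is connected with probability tending to one. For each $\eta>0$, a constant $k$ even gives edge expansion $n^{-\eta}$. The class contains Brownian motion in every $L^p$ norm and all Gaussian measures on Hilbert space with power-law eigenvalues. We apply the result to Wasserstein spectral clustering of $n$ empirical distributions, each built from about $v\ge(\log n)^{40}$ observations. With $O(1+\log n/\log v)$ neighbors, the method recovers the clusters exactly, down to the information-theoretic threshold.

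**Keywords:** Spectral clustering; Nearest-neighbor graph; Connectivity; Wasserstein distance; Gaussian measure

## 1. Introduction

A payment platform knows each of its merchants through a list of transaction amounts. To group merchants by behavior, one can compare the empirical cumulative distribution functions (ECDFs) of these lists. Zhu, Huang and Zhang [1] proposed doing so by Wasserstein-distance-based spectral clustering (WSC), which partitions a graph weighted by the Wasserstein distances between ECDFs.

The algorithm in [1, Appendix E] keeps only the edges from each merchant to its $k$ nearest neighbors, and $k=10$ is suggested as a default. The error bounds of [1], however, assume weighted degrees of order $n$, the number of merchants. They therefore do not cover the sparse graph. The first difficulty is connectivity. Every component contributes an eigenvalue 1, so a few stray components can make the leading eigenvectors useless.

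Existing theory gives reason to expect such components. Guarantees that a nearest-neighbor graph identifies whole clusters require $k$ of order at least $\log n$ [2–4], and this order has become the standard advice [5]. For uniform points in a square, Xue and Kumar [6] proved it necessary. Balister, Bollobás, Sarkar and Walters [7] placed the threshold between $0.3043\log n$ and $0.5139\log n$, and Walters [8] lowered the upper constant to $0.4125$. Sparser graphs are known to have large components. Häggström and Meester [9] showed that two neighbors give percolation in high dimension, and Linderman et al. [10] obtained a giant component by sampling among near neighbors. Neither result excludes small components.

The sampling noise of an ECDF is approximately a Brownian bridge, which is infinite-dimensional. The finite-dimensional arguments do not extend to it. They use cells or coverings whose constants grow exponentially with the dimension. In addition, in-degrees in high dimension are very uneven [11]. For Gaussian measures in infinite dimension, the mass of a randomly centered ball has been studied in [12], and large-data limits of graph-based learning in [13]. We know of no earlier connectivity theorem with bounded $k$ in this setting.

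This study proves such a theorem. For Brownian-type data, a constant number of neighbors connects the entire sample, including its outliers, and gives nearly linear edge expansion. Consequently, sparse WSC recovers every label with bounded $k$ whenever the number of transactions per merchant is at least a small power of $n$. It does so under a separation condition whose constant no method can improve.

The proof has three parts. First, we use the sharp Young inequality to show that the neighborhoods of all sample points are almost disjoint. Second, a longest-path argument shows that a small component would contradict this near-disjointness. Third, Gaussian isoperimetry shows that a small held-out part of the sample joins the large components. The last part adapts the sprinkling method of Ajtai, Komlós and Szemerédi [14], with a union bound of sample-compression type [15].

Section 2 describes the algorithm, and Section 3 states the results. Section 4 checks the assumptions in examples. Section 5 concludes, and the appendices contain the proofs.

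## 2. Spectral clustering on a Wasserstein nearest-neighbor graph

### 2.1 Definition of the graph

Merchant $i$ has $v_i$ transactions in $[0,1]$, with ECDF $\hat F_i$. The Wasserstein distance between two merchants is
$$W(i,j)=\int_0^1|\hat F_i(x)-\hat F_j(x)|\,dx .$$

**Definition 1 (Nearest-neighbor graph).** Given finitely many points in a metric space, the *out-neighbors* of a point are the $k$ other points closest to it, with ties broken arbitrarily. The undirected graph $G_k$ joins two points if either is an out-neighbor of the other.

### 2.2 The clustering algorithm

To form $K$ clusters, WSC proceeds as follows.

**Step 1.** Build $G_k$ from $W$. Put $S_{ij}=\exp\{-W(i,j)/\sigma\}$ on its edges and $S_{ij}=0$ elsewhere, where $\sigma\ge\max_{i,j}W(i,j)$.

**Step 2.** Form $L=D^{-1/2}SD^{-1/2}$, where $D$ is the diagonal matrix of row sums of $S$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $L$.

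**Step 3.** Stack $K$ leading orthonormal eigenvectors as columns, scale each row to unit length, and apply $K$-means to the rows.

**Remark 1 (Row scaling).** This is the algorithm of [1] with the standard row scaling of Ng, Jordan and Weiss [16] added. The scaling removes the effect of unequal degrees.

## 3. Theoretical analysis

We first study the graph of a Gaussian sample and then transfer the result to ECDFs.

### 3.1 Notations and basic assumptions

Let $\mu$ be a centered Gaussian measure on a separable Banach space $(\mathbb B,\|\cdot\|)$. Restricting to a closed subspace, we may assume that $\mu$ has full support. Let $(H,|\cdot|)$ be its Cameron–Martin space, so that $\|h\|\le\sigma_0|h|$ for some $\sigma_0$. Write $B(x,\rho)$ for a closed ball and put
$$\varphi(\rho)=-\log\mu(B(0,\rho)).$$
"With high probability" (whp) means with probability tending to one as $n\to\infty$. We assume the following for some $\alpha>0$ and $C_0\geq 1$.

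**Assumption 1 (Small balls).** $\varphi(\rho)\le C_0\rho^{-\alpha}$ for $0<\rho\le1$.

**Assumption 2 (Many directions).** For every $m$ there are orthonormal $e_1,\dots,e_m\in H$ such that, for all $u\in\mathbb R^m$,
$$C_0^{-1}m^{-1/\alpha}\,\frac1m\sum_j|u_j|\ \le\ \Big\|\sum_ju_je_j\Big\|\ \le\ C_0m^{-1/\alpha}\max_j|u_j| .$$

Together these say that about $\rho^{-\alpha}$ directions are visible at resolution $\rho$. For Brownian motion, $\alpha=2$.

### 3.2 Theoretical analysis of the nearest-neighbor graph

Let $X_1,\dots,X_n$ be independent with law $\mu$, and put $\Lambda=(\log n)^2$. Define $r(x)$ and $B_x=B(x,r(x))$ by $\mu(B_x)=\Lambda/n$. For bounded $k$, the out-neighbors of every $X_i$ lie in $B_{X_i}$ whp.

**Lemma 1 (Neighborhoods are almost disjoint).** *Under Assumptions 1–2, there is $c>0$ such that whp*
$$n\mu(B_{X_i}\cap B_{X_j})\le\exp\{-c\,r(X_i)^{-\alpha}\}\qquad\text{for all }i\ne j .$$

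The proof is in Appendix B.2. The radii $r(X_i)$ tend to zero uniformly, so even the closest pair of sample points has essentially disjoint neighborhoods. In fixed dimension, the closest pair has essentially the same neighborhood. This difference underlies the main theorem.

**Theorem 1 (Connectivity and expansion with bounded $k$).** *Under Assumptions 1–2, for every $\eta>0$ there is an integer $k_*$, independent of $n$, with the following property. With high probability, every set $A$ of at most $n/2$ sample points is joined to its complement by at least $n^{-\eta}|A|$ edges of $G_{k_*}$. In particular, whp $G_k$ is connected for all $k\ge k_*$.*

The proof is in Appendix B.5. Two features matter for clustering. First, no sample point is discarded, so the eigenvalue 1 is simple within each cluster. Second, the expansion bound keeps the next eigenvalue away from 1.

### 3.3 Theoretical analysis of WSC

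Merchant $i$ has a label $a_i\in\{1,\dots,K\}$, and its transactions have distribution $F^*_{a_i}$. Given the labels, all transactions are independent. Call a distribution on $[0,1]$ *nondegenerate* if, on some interval, it has a density bounded away from zero and infinity. It is arbitrary elsewhere and may have atoms there.

**Assumption 3 (Sample sizes).** The number $K\ge2$ is fixed, and each cluster contains at least a fixed positive fraction of the merchants. There is $v\ge(\log n)^{40}$ such that $|v_i/v-1|\le v^{-1/4}$ for all $i$.

Poisson counts with mean $v$ satisfy the last condition whp. We consider two models.

**Model I (Fixed distributions).** The $F_a^*$ are fixed, distinct and nondegenerate.

**Model II (Close distributions).** For a fixed nondegenerate $F$ and fixed bounded functions $f_a$ with $\int f_a\,dF=0$,
$$\frac{dF^*_a}{dF}=1+\sqrt{\frac{\log n}{v}}\,f_a .$$
The separation is $\Delta^2=\min_{a\ne a'}\int(f_a-f_{a'})^2\,dF$.

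**Theorem 2 (Exact recovery by sparse WSC).** *Suppose that Assumption 3 holds, together with Model I or with Model II and $\Delta^2>8$. For every $\eta>0$ there is a constant $C$ such that, if*
$$C\Big(1+\frac{\log n}{\log v}\Big)\le k\le\log n,$$
*then whp the components of $G_k$ are exactly the $K$ clusters, WSC returns the true partition, and*
$$\lambda_1=\dots=\lambda_K=1,\qquad\lambda_{K+1}\le1-n^{-\eta}.$$

The proof is in Appendix C.1. The theorem has three consequences. First, a constant $k$ suffices when $v\ge n^{c}$, for any fixed $c>0$. Second, $k=O(\log n/\log\log n)$ suffices throughout the range of Assumption 3. Third, $K$ can be read from the graph.

**Theorem 3 (The constant 8 is optimal).** *In Model II, let the labels be independent and uniform, and let the $v_i$ be as in Assumption 3. If $\Delta^2<8$, every procedure recovers the partition with probability tending to zero, even if it knows the $F_a^*$.*

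This is the familiar Chernoff-information barrier; see [17] for a general treatment. Appendix C.2 gives a short proof for completeness. The new point is that the sparse Wasserstein graph reaches this barrier without estimating a likelihood.

## 4. Examples

**Example 1 (Brownian paths).** Take Brownian motion or the Brownian bridge on $[0,1]$, with any $L^p$ norm or the supremum norm. Assumption 1 with $\alpha=2$ follows from the classical small-ball estimate for the supremum. For Assumption 2, take $m$ disjoint tent functions of width $1/m$ and height $1/(2\sqrt m)$. They are orthonormal in $H$, and the norm lies between the $L^1$ norm and the supremum norm.

**Example 2 (Noise of an ECDF).** Let $\beta$ be a Brownian bridge and let $F$ be nondegenerate. Consider the law of $\beta\circ F$ in $L^1[0,1]$. Its Cameron–Martin space consists of the functions
$$h(x)=\int_{[0,x]}f\,dF,\qquad \int f\,dF=0,\qquad |h|=\|f\|_{L^2(F)} .$$
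Assumption 1 holds with $\alpha=2$, since $\|\beta\circ F\|_1\le\sup|\beta|$. Let $J$ be the interval on which the density is controlled. Divide $F(J)$ into $m$ equal parts, place a normalized tent on each, and compose with $F$. The resulting functions are orthonormal, have disjoint supports, and have $L^1$ norms of order $m^{-3/2}$. This gives Assumption 2.

**Example 3 (Power-law spectrum).** Let $\mathbb B$ be a Hilbert space, and let the covariance of $\mu$ have eigenvalues $\nu_j\asymp j^{-1-2/\alpha}$. The eigenvectors with $m<j\le2m$, multiplied by $\sqrt{\nu_j}$, give Assumption 2.

For Assumption 1, write $\|X\|^2=\sum\nu_j\xi_j^2$ with standard normal $\xi_j$. Choose $m\asymp\rho^{-\alpha}$ with $\sum_{j>m}\nu_j\le\rho^2/4$. The tail of the series is then at most $\rho^2/2$ with probability at least $1/2$. Independently, $\nu_j\xi_j^2\le\rho^2/(2m)$ for all $j\le m$ with probability at least $\prod_{j\le m}c(j/m)^{1/2+1/\alpha}\ge e^{-Cm}$.

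## 5. Concluding remarks

The $\log n$ neighbors needed for connectivity in fixed dimension are unnecessary for Brownian-type data. A constant number gives a connected graph with nearly linear expansion, and this yields optimal exact recovery for sparse WSC.

Two questions remain. First, the constant $k_*$ from our proof is large, so the theorem does not certify the value 10. Second, for ECDFs we obtain bounded $k$ only when the transaction counts are nearly equal and at least a power of $n$. We do not know whether this extends to counts of order $\log n$, which [1] allows for the dense graph.

## Appendix A: Auxiliary information

In Appendices A and B, $n$ is large. The positive constants $c,C$ depend only on $\mu$ and the norm, and may change from line to line. Constants with subscripts, and the constant $M$, are fixed.

### A.1 Known results

Put
$$\psi(x,\rho)=\log\{n\mu(B(x,\rho))\},\qquad I_\rho(x)=\inf\{|h|^2/2:\ h\in H,\ \|x-h\|\le\rho\}.$$
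Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$, with density $p$. Besides Anderson's inequality and the Cameron–Martin formula [18], we use the following.

**(F1) Log-concavity** [18]. The function $\psi$ is finite and jointly concave on $\mathbb B\times(0,\infty)$. Hence it is continuous and strictly increasing in $\rho$. Thus $r$ is well defined and 1-Lipschitz, and distances from a sample point almost surely have no ties.

**(F2) Shifted balls** (Kuelbs, Li and Linde [19]).
$$\mu(B(x,\rho))\le e^{-I_\rho(x)-\varphi(\rho)},\qquad \mu(B(x,\rho+\rho'))\ge e^{-I_\rho(x)-\varphi(\rho')}.$$

**(F3) Ball's functional Santaló inequality**, in the Gaussian form of [20]. For a closed symmetric convex set $Q\subset\mathbb R^m$ with nonempty interior,
$$\gamma(Q)\int e^{\operatorname{dist}(u,Q)^2/2}\,d\gamma(u)\le1 .$$

**(F4) Gaussian isoperimetry** [21]. If $f\ge0$ is bounded, measurable and Lipschitz along $H$, then its $H$-gradient satisfies
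$$\int|\nabla f|\,d\mu\ge\int_0^\infty\mathcal U(\mu\{f>t\})\,dt .$$
The isoperimetric function $\mathcal U$ is increasing on $[0,1/2]$, where $\mathcal U(s)\ge cs\sqrt{\log(1/s)}$.

**(F5) Sharp Young inequality** [22, 23]. If $q_1,q_2,q_3>1$ and $\sum1/q_i=2$, then for nonnegative functions on $\mathbb R^m$,
$$\iint f_1(u)f_2(t-u)f_3(t)\,du\,dt\le\prod_{i=1}^3Y_{q_i}^m\|f_i\|_{q_i}.$$
Here $Y_q^2=q^{1/q}/(q')^{1/q'}$ and $1/q+1/q'=1$. We have $Y_q\le1$ for $q\le2$.

### A.2 Measures of balls

Given $m$, write $e(u)=\sum u_je_j$ for the vectors of Assumption 2. A sample from $\mu$ has the form $e(\xi)+Z$, where $\xi\sim\gamma$ is independent of $Z$. The *sections* of a Borel set $B$ are $B[z]=\{u:z+e(u)\in B\}$, so that $\mu(B)=E\gamma(B[Z])$.

By Assumption 2, a section of a ball of radius $\rho$ lies in an $\ell_1$-ball of radius $2C_0\rho m^{1+1/\alpha}$. Therefore
$$\operatorname{vol}(B(x,\rho)[z])\le(4eC_0\rho m^{1/\alpha})^m.\tag{A.1}$$

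**Lemma A.1.** *There are $\rho_0>0$ and $M_1>1$ such that, for all $x$, all real $t$ and all $\rho\le\rho_0$:*

(i) $\varphi(\rho)\ge c\rho^{-\alpha}$;

(ii) $\psi(x,M_1\rho)\ge\psi(x,\rho)+c\rho^{-\alpha}$;

(iii) $n\mu\{y:\psi(y,\rho)\le t\}\le\exp(t+C\rho^{-\alpha})$.

*Proof.* For (i), use $\gamma\le\operatorname{vol}$ and (A.1) with $m=\lfloor(4e^2C_0\rho)^{-\alpha}\rfloor$.

For (ii), (F2) gives $\psi(x,M_1\rho)-\psi(x,\rho)\ge\varphi(\rho)-\varphi((M_1-1)\rho)$. Use (i) and Assumption 1, with $M_1$ large.

For (iii), expand $X=\sum\xi_jh_j$ in an orthonormal basis of $H$. Put $Q_m=\{u:\|\sum_{j\le m}u_jh_j\|\le\rho/2\}$. Anderson's inequality gives $\gamma(Q_m)\ge e^{-\varphi(\rho/2)}$. Once the tail of the series has norm at most $\rho/2$, we have $I_\rho(X)\le\operatorname{dist}((\xi_j)_{j\le m},Q_m)^2/2$. By (F3) and Fatou's lemma,
$$Ee^{I_\rho(X)}\le e^{\varphi(\rho/2)}.\tag{A.2}$$
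With (F2), this gives $E[1/\mu(B(X,\rho))]\le e^{\varphi(\rho/2)+\varphi(\rho/4)}$. Markov's inequality finishes the proof. ∎

### A.3 Regular points and local dimension

Outliers have larger neighborhoods than typical points, so our estimates must depend on location. Put $\varepsilon_n=(\log n)^{-1/(2\alpha+4)}$. Define the set of *regular points*
$$\mathcal R=\{x:\ r(x)\le\varepsilon_n,\ \ \psi(x,\rho)\ge-C_1\rho^{-\alpha}\text{ for all }\rho\le\varepsilon_n\}.$$
The *local dimension* $\ell(x)$ is $r(x)^{-\alpha}$ truncated to the interval $[\varepsilon_n^{-\alpha},c_1\log n]$. Since $\varepsilon_n^{-\alpha}\gg\log\log n$, any factor $e^{-c\ell(x)}$ absorbs every power of $\log n$. Finally, put $\mathcal O=\{x:r(x)^{-\alpha}\le c_1\log n\}$.

**Lemma A.2.** *For $C_1$ large and $c_1$ small, there are constants $M,M_2\geq1$ such that the following hold.*

(a) *$n\mu(\mathcal R^c)\to0$, and $\ell\le r^{-\alpha}\le C\ell$ on $\mathcal R$.*

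(b) *$\mu(\mathcal O)\le n^{-1/2}$, and $n\Lambda\int e^{-M_2\ell}\,d\mu\to0$.*

(c) *If $x,y\in\mathcal R$ and $B_x\cap B_y\ne\emptyset$, then $r(x)\le Mr(y)$ and $\ell(x)\le M^\alpha\ell(y)$.*

(d) *If $x\in\mathcal R$ and $\theta>0$, then $\psi(x,(1+\theta)r(x))\le\log\Lambda+C\theta\ell(x)$.*

(e) *If $x\in\mathcal R$, the density of $\|X-x\|$ on $(0,r(x)]$ is at most $C(\log n)^{3+1/\alpha}/n$.*

(f) *The function $\ell$ is Lipschitz along $H$, with $|\nabla\ell|\le C\sqrt{\log n}\,\mathbf 1_{\mathcal O}$.*

*Proof.* (a) Apply Lemma A.1(iii) at the radii $\rho=2^{-j}\varepsilon_n$ with $t=-(C+1)\rho^{-\alpha}$, and sum over $j$. By monotonicity in $\rho$, the second condition defining $\mathcal R$ fails on a set of measure $o(1/n)$.

Next suppose that $r(x)>\varepsilon_n$, and put $\varepsilon=\varepsilon_n/3$. By (F2),
$$I_{2\varepsilon}(x)\ge t:=\log(n/\Lambda)-\varphi(\varepsilon)\ge\tfrac12\log n .$$
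If $\|x-h\|\le\varepsilon$, then $(1-\varepsilon/(\sigma_0|h|))h$ lies within $2\varepsilon$ of $x$. Hence $|h|\ge\sqrt{2t}+\varepsilon/\sigma_0$, and so $I_\varepsilon(x)\ge t+\varepsilon\sqrt{\log n}/\sigma_0$. By (A.2),
$$n\mu\{r>\varepsilon_n\}\le\Lambda\exp\big(C\varepsilon_n^{-\alpha}-c\varepsilon_n\sqrt{\log n}\big)\to0 .$$
Finally, $\Lambda/n\le e^{-\varphi(r(x))}$ gives $r^{-\alpha}\le C\log n$ on $\mathcal R$. This proves the comparison with $\ell$.

(b) For $t\ge\varepsilon_n^{-\alpha}$, Lemma A.1(iii) gives $n\mu\{r^{-\alpha}\le t\}\le e^{Ct}$. Choose $c_1=1/(2C)$ to obtain the first claim. It also follows that $n\mu\{\ell\le t\}\le e^{t/c_1}$ for all such $t$, the bound being trivial when $t\ge c_1\log n$. Sum over unit intervals of $t$, with $M_2=1+1/c_1$.

(c) Put $\rho=r(y)$ and $R=r(x)$. We have $\psi(y,M_1\rho)\ge c\rho^{-\alpha}$ and $\psi(x,M_1\rho)\ge-C_1\rho^{-\alpha}$. By concavity, for a small constant $\theta>0$,
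$$\psi((1-\theta)y+\theta x,M_1\rho)\ge c\rho^{-\alpha}/2>\log\Lambda .$$
This ball has more mass than $B_x$, so it is not contained in $B_x$. Since $\|x-y\|\le R+\rho$, we get $(1-\theta)(R+\rho)+M_1\rho>R$. Thus $R\le(1+M_1)\rho/\theta$. Exchanging $x$ and $y$ gives the claim about $\ell$.

(d) With $r=r(x)$, concavity bounds the increase by $2\theta\{\psi(x,r)-\psi(x,r/2)\}\le C\theta r^{-\alpha}$.

(e) The density is $n^{-1}e^{\psi}\partial_\rho\psi$. As in (d), $\partial_\rho\psi\le C\rho^{-\alpha-1}$. Also $e^\psi\le\min\{\Lambda,ne^{-c\rho^{-\alpha}}\}$. Use the first bound if $\rho^{-\alpha}\le(2/c)\log n$, and the second otherwise.

(f) The Cameron–Martin formula and Hölder's inequality give $\mu(B+h)\le\mu(B)^{1-1/q}e^{(q-1)|h|^2/2}$ for $q\geq1$. Optimizing over $q$ yields
$$\psi(x+h,r(x))\le\log\Lambda+|h|\sqrt{2\log n}.$$
If $r(x)<\rho_0$, then Lemma A.1(ii) and concavity show that $\psi(x+h,\cdot)$ has slope at least $c\,r(x)^{-\alpha-1}$ on $(0,r(x)]$. Therefore
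$$r(x)-r(x+h)\le C\,r(x)^{\alpha+1}|h|\sqrt{\log n}.$$
By symmetry and continuity, $r^{-\alpha}$ is locally $C\sqrt{\log n}$-Lipschitz along $H$ on $\{r<\rho_0\}$. Truncation makes this bound global. Moreover, $\ell$ is constant on the open set $\mathcal O^c$. ∎

## Appendix B: Theoretical results of the nearest-neighbor graph

### B.1 Overlap of translates

**Lemma B.1.** *Let $V\subset\mathbb R^m$ lie in a cube of side $s\le1/4$, with $\operatorname{vol}(V)\ge(s/e)^m$. Let $B,B'\subset\mathbb B$ be Borel sets all of whose sections have volume at most $15^{-m}$. Suppose that $\mu(B')\le a$ and $\mu(B+e(u))\le a$ for all $u\in V$. Then, for $u$ uniform on $V$,*
$$E_u\,\mu\big((B+e(u))\cap B'\big)\le2ae^{-s^2m}.$$

*Proof.* We first put the Gaussian weight into convolution form and then apply (F5).

Step 1. Let $\omega(t)=E_{u'}p(t+u')$, with $u'$ uniform on $V$. Since $|u-u'|^2\le s^2m$,
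$$\omega(t-u)\ge p(t)\,e^{-s^2m/2}\,e^{\langle t,u\rangle}\,E_{u'}e^{-\langle t,u'\rangle}.$$
Fix $t$. By Markov's inequality, $e^{-\langle t,u\rangle}\le e^{s^2m}E_{u'}e^{-\langle t,u'\rangle}$ for all but a fraction $e^{-s^2m}$ of $u\in V$. For these $u$,
$$p(t)\le e^{s^2m}\sqrt{p(t)\,\omega(t-u)} .$$
Fix $z$, and put $f_1=\mathbf 1_V/\operatorname{vol}(V)$, $f_2=\mathbf 1_{B[z]}\sqrt\omega$ and $f_3=\mathbf 1_{B'[z]}\sqrt p$. Then
$$E_u\gamma\big((B[z]+u)\cap B'[z]\big)\le e^{-s^2m}\gamma(B'[z])+e^{s^2m}\iint f_1(u)f_2(t-u)f_3(t)\,du\,dt.\tag{B.1}$$

Step 2. Let $\tau=2s^2$, $1/q_1=1-2\tau$ and $1/q_2=1/q_3=1/2+\tau$. Then
$$Y_{q_1}^2=(1-2\tau)^{-(1-2\tau)}(2\tau)^{2\tau}\le(2e\tau)^{2\tau},\qquad\|f_1\|_{q_1}\le(e/s)^{2\tau m}.$$
Hölder's inequality gives $\|f_i\|_{q_i}\le15^{-\tau m}\|f_i\|_2$ for $i=2,3$. By (F5), the double integral is at most
$$(4e^3/225)^{\tau m}\|f_2\|_2\|f_3\|_2\le e^{-2s^2m}\|f_2\|_2\|f_3\|_2 .$$
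Now $\|f_2\|_2^2=E_u\gamma(B[z]+u)$ and $\|f_3\|_2^2=\gamma(B'[z])$. Both have mean at most $a$ when $z=Z$. Integrate (B.1) over $Z$ and use the Cauchy–Schwarz inequality. ∎

### B.2 Proof of Lemma 1

For $y\in\mathcal R$ and a small constant $c_2>0$, put
$$T_y=\{x\in\mathcal R:\ n\mu(B_x\cap B_y)>e^{-c_2\ell(y)}\}.$$
We prove that
$$n\mu(T_y)\le e^{-M_2\ell(y)}.\tag{B.2}$$
By Lemma A.2(a,b) and a union bound over pairs, this implies that whp all $X_i$ are regular and
$$n\mu(B_{X_i}\cap B_{X_j})\le e^{-c_2\ell(X_i)}\qquad(i\ne j).\tag{B.3}$$
Lemma 1 follows, since $\ell\asymp r^{-\alpha}$ on $\mathcal R$.

Step 1. We reduce (B.2) to a volume bound. Put $\rho=r(y)$ and $m=\lfloor(120eC_0M\rho)^{-\alpha}\rfloor$, so that $m\asymp\ell(y)$. By (A.1), sections of balls of radius at most $2M\rho$ have volume at most $15^{-m}$. By Assumption 2, $\|e(u)\|\le M_3\rho\max_j|u_j|$ for a constant $M_3$.

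Every $x\in T_y$ satisfies $\rho/M\le r(x)\le M\rho$ and $\|x-y\|\le(M+1)\rho$. Let $B^*=B(y,(M+1+M_3)\rho)$. For $u\in T_y[z]$, the cube $u+[-1,1]^m$ lies in $B^*[z]$. Its Gaussian measure is at least $p(u)$, because $\int_{-1}^1e^{-u_jt-t^2/2}dt\ge1$ in each coordinate. Hence
$$\gamma(T_y[z])\le\operatorname{vol}(T_y[z])\,\gamma(B^*[z]).$$
By Lemma A.2(d), $n\mu(B^*)\le e^{Cm}$. It thus suffices to show, for any given constant $M_4$, that $\operatorname{vol}(T_y[z])\le e^{-M_4m}$ for all $z$ when $c_2$ is small enough. Suppose that this fails for some $z$.

Step 2. We find a scale at which $T_y[z]$ is dense. Let $s_0\le 1/4$ be a small power of $1/2$, and put $s_{i+1}=s_i^3$. By (A.1), $\operatorname{vol}(B^*[z])\le e^{Cm}$. With this $C$, put $J=\lceil C+M_4+1\rceil$.

Split the possible values of $r(x)$ into a bounded number of intervals of length $s_J\rho$. One interval $[\rho'-s_J\rho,\rho']$ corresponds to a subset $U\subset T_y[z]$ of volume at least $e^{-(M_4+1)m}$.

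Let $U_i$ be the union of the dyadic cubes of side $s_i$ that meet $U$. Then $B^*[z]\supset U_0\supset\dots\supset U_J\supset U$. Hence $\operatorname{vol}(U_{i+1})\ge e^{-m}\operatorname{vol}(U_i)$ for some $i<J$. Put $s=s_i$. Some cube of side $s$ then meets $U_{i+1}$ in a set $V$ of volume at least $(s/e)^m$.

Step 3. We apply Lemma B.1 with $B=B(z,\rho'+M_3s^3\rho)$ and $B'=B_y$. Both radii are at most $2M\rho$ if $s_0$ is small. For each $u\in V$ there is $x\in T_y$ with
$$\|x-z-e(u)\|\le M_3s^3\rho,\qquad\rho'-s^3\rho\le r(x)\le\rho' .$$
Thus $B_x\subset B+e(u)\subset B(x,(1+Cs^3)r(x))$. The first inclusion bounds the overlap with $B_y$ from below. The second, with Lemma A.2(d), gives $n\mu(B+e(u))\le\Lambda e^{Cs^3m}$. Lemma B.1 now yields
$$e^{-c_2\ell(y)}\le2\Lambda\exp(Cs^3m-s^2m).$$
Here $C$ does not depend on $s_0$ or $J$. Taking $s_0\le1/(2C)$, the right side is at most $e^{-s_J^2m/3}$ for large $n$. Since $m\asymp\ell(y)$, this is a contradiction for small $c_2$. ∎

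### B.3 Absence of small components

Fix a small constant $\kappa>0$ and define
$$\delta(x)=e^{-\kappa\ell(x)}\ge n^{-\kappa c_1},\qquad\operatorname{wt}(A)=\sum_{x\in A}\delta(x)^2 .$$
Give each $X_i$ an independent uniform mark in $[0,1]$. Call $X_i$ *held out* if its mark is at most $\delta(X_i)$, and *retained* otherwise. Call it a *witness* if its mark is at most $\delta(X_i)^2$.

Let $\mathcal E$ be the event that all $X_i$ are regular, that (B.3) holds, and that every $B_{X_i}$ contains at least $\Lambda/2$ retained points other than $X_i$. By the preceding results and Chernoff's bound, $\mathcal E$ holds whp.

Put $k_1=1+\lceil3M_2/c_2\rceil$, and let $G^0$ be the $k_1$-nearest-neighbor graph of the retained points.

**Lemma B.2.** *If $\kappa$ is small enough, then whp every component of $G^0$ has weight at least $\Lambda$.*

*Proof.* We show that short searches rarely return to a given neighborhood, whereas some search in each component must return many times.

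Step 1. Condition on two retained sample points $y\in\mathcal R$ and $z\in B_y$, and declare them discovered. Process the discovered points other than $y$ in order of discovery. To process $x$, grow a ball around $x$ until it contains $k_1$ retained points other than $x$ or reaches $B_x$. All retained points met become discovered.

Abort the search just before processing $x$ in any of these cases:

1. $x\notin\mathcal R$, or $n\mu(B_x\cap B_y)>e^{-c_2\ell(y)}$.
2. At least $\sqrt n$ points have been processed.
3. At least $N=\lceil e^{c_2\ell(y)/2}\rceil$ points $x'$ with $B_{x'}\cap B_y\ne\emptyset$ have been processed.

Given the past, the undiscovered marked points are independent, each conditioned not to be a retained point of the searched region. That region has measure $O(\Lambda/\sqrt n)$. Processing $x$ involves at most $k_1$ attempts to find a new point. Each attempt finds a point of $B_y$ with conditional probability at most
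$$2n\mu(B_x\cap B_y)\le2e^{-c_2\ell(y)},$$
and this probability is zero if the balls are disjoint. So the search discovers $k_1-1$ new points in $B_y$ with probability at most
$$\big(2k_1Ne^{-c_2\ell(y)}\big)^{k_1-1}\le e^{-M_2\ell(y)} .$$
The expected number of starting pairs for which this happens is at most $n\Lambda\int e^{-M_2\ell}d\mu\to0$. Assume from now on that there is no such pair and that $\mathcal E$ holds.

Step 2. In a component of $G^0$, take a longest simple path that moves from each point to one of its out-neighbors. Let $y$ be its last point. All $k_1$ out-neighbors of $y$ lie on the path. Let $z$ be the earliest. The other $k_1-1$ lie in $B_y$ and can be reached from $z$ without passing through $y$.

A complete search from $(y,z)$ would discover them all. The search was therefore aborted, and on $\mathcal E$ the reason was case 2 or case 3. All processed points belong to the component. By Lemma A.2(c), its weight is at least
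$$\min\big\{n^{1/2-2\kappa c_1},\ Ne^{-2\kappa M^\alpha\ell(y)}\big\}.$$
This exceeds $\Lambda$ if $\kappa c_1\le1/8$ and $\kappa M^\alpha\le c_2/8$. ∎

### B.4 A weighted isoperimetric inequality

**Lemma B.3.** *If $\kappa$ is small enough, every 2-Lipschitz function $g:\mathbb B\to\mathbb R$ with $\mu\{g>0\}\le1/2$ satisfies*
$$\int_{\{g>\delta\}}\delta^2\,d\mu\le C\int_{\{|g|\le\delta\}}\delta\,d\mu .$$

*Proof.* Let $f=\delta\min(\delta,g_+)$. By Lemma A.2(f), almost everywhere,
$$|\nabla f|\le C\kappa\sqrt{\log n}\,f\,\mathbf 1_{\mathcal O}+2\sigma_0\,\delta\,\mathbf 1_{\{0<g\le\delta\}} .$$
If $\mu(A)\le1/2$, then $\mathcal U(\mu(A))\ge c\mu(A)$. Since $\mu(\mathcal O)\le n^{-1/2}$, also
$$\mathcal U(\mu(A))\ge\mathcal U(\mu(A\cap\mathcal O))\ge c\sqrt{\log n}\,\mu(A\cap\mathcal O).$$
Applying these bounds to the level sets of $f$ in (F4) gives
$$\int|\nabla f|\,d\mu\ge c\int f\,d\mu+c\sqrt{\log n}\int_{\mathcal O}f\,d\mu .$$
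For small $\kappa$, the last term absorbs the first term of the gradient bound. Since $f=\delta^2$ on $\{g>\delta\}$, the lemma follows. ∎

### B.5 Proof of Theorem 1

Choose $\kappa$ as in Lemmas B.2–B.3, with $2\kappa c_1<\eta$. We show that a sparse cut would give a partition of the retained points that has a short description and almost no held-out points near its boundary. We then show that no such partition exists.

Step 1. For a large constant $j$, whp every sample point $x$ has the following two properties:

- The ball $B_x$ contains fewer than $j$ held-out points other than $x$.
- Every subinterval of $(0,r(x)]$ of length at most $\delta(x)$ contains at most $j$ of the distances from $x$ to the sample.

Indeed, by Lemma A.2(c,e), the probability that all points are regular and one of these properties fails is at most
$$n\int\Big[\big(\Lambda e^{-\kappa\ell/M^\alpha}\big)^j+\Lambda\big(C(\log n)^{3+1/\alpha}e^{-\kappa\ell}\big)^j\Big]d\mu .$$
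This tends to zero for large $j$, by Lemma A.2(b).

Put $k_*=k_1+2j$ and $G=G_{k_*}$. Assume the two properties, the event $\mathcal E$, and the conclusion of Lemma B.2. The first property gives $G^0\subset G$.

Let $x$ be held out, at distance $d$ from the nearest retained point. At most $2j$ other sample points lie within distance $\min\{d+\delta(x),r(x)\}$ of $x$. Since $B_x$ contains more points than that, the minimum equals $d+\delta(x)$. Hence
$$x\text{ is adjacent in }G\text{ to every other sample point within distance }d+\delta(x).\tag{B.4}$$

Step 2. Call a nonempty proper subset $A$ of the sample *bad* if $q:=\operatorname{wt}(A)\le\operatorname{wt}(A^c)$ and the number $b$ of edges of $G$ leaving $A$ is less than $q/\Lambda$. Suppose that a bad set exists, and select one by a rule that ignores the marks.

We have $q\ge\Lambda$. This is clear if $b\ge1$. If $b=0$, then $A$ contains a retained point by (B.4). It therefore contains a whole component of $G^0$, and Lemma B.2 applies.

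Given the sample, the number of witnesses in either $A$ or $A^c$ is a sum of independent Bernoulli variables with mean at least $q$. By Chebyshev's inequality, the probability that $q\ge\Lambda$ and either number is below $q/2$ is at most $8/\Lambda$. We exclude this event. Put $t=\lceil q/\Lambda\rceil$, so that $b\le t$ and $q\ge t\Lambda/2$.

Let $P$ and $P'$ be the retained points of $A$ and $A^c$. Both are nonempty, since each side has more than $b$ witnesses and every witness has a retained neighbor. Define
$$g_P(x)=\operatorname{dist}(x,P')-\operatorname{dist}(x,P).$$
By (B.4), a held-out point with $|g_P|\le\delta$ has neighbors in both $P$ and $P'$. It is therefore joined by a cut edge to a retained point. The same is true of a held-out point of $A$ with $g_P<-\delta$, and of one of $A^c$ with $g_P>\delta$. Distinct held-out points give distinct edges. Since $q/2-b\ge t\Lambda/5$, the following event occurs.

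> $\mathcal B(P,t)$: at most $t$ held-out points lie in $\{|g_P|\le\delta\}$, while each of $\{g_P>\delta\}$ and $\{g_P<-\delta\}$ contains at least $t\Lambda/5$ witnesses.

Step 3. Delete from $G^0$ the edges between $P$ and $P'$, of which there are at most $t$. Then $P$ is a union of components of the remaining graph. At most $t$ of these touch a deleted edge. The others are components of $G^0$, so there are at most $q/\Lambda\le t$ of them.

Let $\mathcal F_t$ be the family of nonempty proper sets of retained points obtained by deleting at most $t$ edges of $G^0$ and selecting at most $2t$ components. Then $P\in\mathcal F_t$. This family depends only on the retained points, and $|\mathcal F_t|\le(n+1)^{4t}$.

Step 4. We now bound the probability that $\mathcal B(P,t)$ occurs for some $t$ and some $P\in\mathcal F_t$. Condition only on the set of held-out indices and on the retained points. The held-out points are then independent, with law proportional to $\delta\,d\mu$. One located at $x$ is a witness with probability $\delta(x)$.

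Fix $P\in\mathcal F_t$. Changing the sign of $g_P$ if necessary, assume that $\mu\{g_P>0\}\le1/2$. Say that a held-out point has type 1 if it is a witness with $g_P>\delta$, and type 2 if $|g_P|\le\delta$. By Lemma B.3, a point that has one of these types has type 2 with probability at least $c$.

On $\mathcal B(P,t)$, there are at least $\lceil t\Lambda/5\rceil$ typed points, and at most $t$ of the first $\lceil t\Lambda/5\rceil$ have type 2. By Chernoff's bound, this has probability at most $e^{-ct\Lambda}$. The total probability is thus at most
$$\sum_{t\ge1}(n+1)^{4t}e^{-ct\Lambda}\to0 .$$

So whp there is no bad set. Every $A$ with $|A|\le n/2$ then has at least
$$\frac{\min\{\operatorname{wt}(A),\operatorname{wt}(A^c)\}}{\Lambda}\ge\frac{n^{-2\kappa c_1}|A|}{\Lambda}\ge n^{-\eta}|A|$$
edges to its complement. ∎

## Appendix C: Theoretical results of WSC

Here constants may depend on the fixed quantities in the model, and $\|\cdot\|$ is the norm of $L^1[0,1]$.

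### C.1 Proof of Theorem 2

We couple the ECDFs with a Gaussian sample, compare the two graphs within clusters, exclude edges between clusters, and read off the spectrum.

Step 1. The Komlós–Major–Tusnády theorem [24] provides independent Brownian bridges $\beta_i$ such that, for $t>0$,
$$P\Big(\sup\big|\sqrt{v_i}(\hat F_i-F^*_{a_i})-\beta_i\circ F^*_{a_i}\big|>\frac{C(\log v_i+t)}{\sqrt{v_i}}\Big)\le Ce^{-t}.$$
Take $t=2\log n$. Whp we also have $\max_i\sup|\beta_i|\le C\sqrt{\log n}$, which controls the error from replacing $v_i$ by $v$.

In Model I, put $X_i=\beta_i\circ F^*_{a_i}$. In Model II, put $X_i=\beta_i\circ F$. In the latter case $\sup|F^*_a-F|\le C\theta$, where $\theta=\sqrt{\log n/v}$. The Brownian modulus of continuity then gives $\max_i\|\beta_i\circ F^*_{a_i}-X_i\|\le C\sqrt{\theta\log(n/\theta)}$ whp. In both models, whp,
$$\max_i\|\sqrt v(\hat F_i-F^*_{a_i})-X_i\|\le Cv^{-1/4}\log(nv)\le\tau:=v^{-1/5}.\tag{C.1}$$

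Step 2. Fix a cluster. By Example 2, Appendices A and B apply to its $X_i$, with $\alpha=2$ and with the cluster size in place of $n$. Let $k_*$ be given by Theorem 1 with $\eta/3$ in place of $\eta$, and put $j=\lceil20\log n/\log v\rceil$.

Whp, for every $i$, no subinterval of $(0,r(X_i)]$ of length at most $4\tau$ contains more than $j$ distances from $X_i$ to its cluster. Indeed, by Lemma A.2(a,e), the failure probability is at most
$$o(1)+n\Lambda\{C\tau(\log n)^{7/2}\}^j\le o(1)+n\Lambda v^{-j/10}\to0 .$$

Let $X_l$ be one of the $k_*$ points of the cluster nearest to $X_i$, at distance $d$. By (C.1), any merchant $l'$ of the cluster with $W(i,l')\le W(i,l)$ has $\|X_i-X_{l'}\|\le d+4\tau$. At most $k_*+j$ other points lie within distance $\min\{d+4\tau,r(X_i)\}$ of $X_i$. Since $B_{X_i}$ contains at least $c\Lambda>k_*+j$ points, the minimum equals $d+4\tau$.

Thus, for $k\ge k_*+j$, the Wasserstein $k$-nearest-neighbor graph of the cluster contains the $k_*$-nearest-neighbor graph of its $X_i$. Moreover, each merchant $i$ has at least $c\Lambda>k$ merchants $l$ in its own cluster with $\sqrt v\,W(i,l)\le r(X_i)+2\tau\le1$.

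Step 3. We show that whp $\sqrt v\,W(i,l)>1$ whenever $a_i\ne a_l$. In Model I, (C.1) gives $\sqrt v\,W(i,l)\ge c\sqrt v-C\sqrt{\log n}$.

In Model II, put $h_a(x)=\int_{[0,x]}f_a\,dF$. Then $\sqrt v(F_a^*-F)=\sqrt{\log n}\,h_a$, and $|h_a-h_{a'}|\ge\Delta>\sqrt8$ for $a\ne a'$. The Cameron–Martin norm $|h|$ is the supremum of $T(h)$ over continuous linear functionals $T$ of variance one under $\mu$. For each pair $a\ne a'$, fix such a $T$ with $T(h_a-h_{a'})>\sqrt8$.

Whp $\max_i|T(X_i)|\le\sqrt{2\log n}$. For $a_i=a$ and $a_l=a'$, it follows that
$$\|T\|\sqrt v\,W(i,l)\ge\{T(h_a-h_{a'})-\sqrt8\}\sqrt{\log n}-2\tau\|T\|\to\infty .$$
Together with Step 2, this shows that the components of $G_k$ are the clusters, and that each has edge expansion at least $n^{-\eta/3}$.

Step 4. The eigenspace of $L$ for the eigenvalue 1 is spanned by the $K$ vectors $D^{1/2}\mathbf 1_{\{i:a_i=a\}}$. The scaled rows in the algorithm are therefore constant on clusters and orthonormal across clusters. The true partition is the only one with zero $K$-means cost.

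Let $A$ be a nonempty set containing at most half of a cluster, with $b$ outgoing edges. Its degrees sum to at most $2k|A|+b$, and all edge weights lie in $[e^{-1},1]$. Each cluster thus has conductance $\Phi\ge cn^{-\eta/3}/k$. Cheeger's inequality [25] bounds its spectral gap below by $\Phi^2/2\ge n^{-\eta}$. ∎

### C.2 Proof of Theorem 3

Put $\theta=\sqrt{\log n/v}$. Let $p=1+\theta f_a$ and $p'=1+\theta f_{a'}$ be the densities of a pair attaining $\Delta$. Taylor expansion gives
$$\varrho:=\int\sqrt{pp'}\,dF=1-\theta^2\Delta^2/8+O(\theta^3).$$
Under the law $dQ=\varrho^{-1}\sqrt{pp'}\,dF$, the variable $\log(p/p')$ has mean $O(\theta^3)$ and variance $O(\theta^2)$. The sum $\Sigma$ of $v_i$ independent copies therefore has $E_Q|\Sigma|=O(v\theta^3+\theta\sqrt v)=o(\log n)$.

By Jensen's inequality, the Bayes error for the label of merchant $i$ is at least
$$\frac1K\int\min(p^{\otimes v_i},p'^{\otimes v_i})\,dF^{\otimes v_i}=\frac{\varrho^{v_i}}K\,E_Qe^{-|\Sigma|/2}\ge n^{-\Delta^2/8-o(1)} .$$
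The labels are independent given the data, and a partition corresponds to at most $K!$ labelings. Every procedure therefore succeeds with probability at most
$$K!\,\big(1-n^{-\Delta^2/8-o(1)}\big)^n,$$
which tends to zero when $\Delta^2<8$. ∎
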